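\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Hy}{\mathscr{H}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{\bf The Worst-Case Risk of Multistage Hypothesis Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen's multistage tests compare exact tail probabilities with a level $\al$ at sample sizes
$n_1<\dots<n_s$, and his main theorem bounds each one-sided risk by $s\al$. In this paper we
determine the worst-case risk for estimators that are monotone functions of i.i.d.\ sums. Put
$s_\al=1+\sum_{\ell=2}^s(1-\al^{1-n_{\ell-1}/n_\ell})$. If the group sizes are non-decreasing,
the supremum of the risk over all distributions is $(1+o(1))(1-e^{-\al s_\al})$ as $\al\to0$,
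uniformly in the number of stages and in the sample sizes. For arbitrary sample sizes and
levels, the same expression is correct up to an absolute constant factor. No moment condition
is needed.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $X_1,X_2,\dots$ be i.i.d.\ observations whose distribution is indexed by a real parameter
$\theta\in\Theta$. We wish to accept one of $m$ hypotheses $\Hy_0,\dots,\Hy_{m-1}$, which place
$\theta$ in consecutive intervals. As in Wald \cite{Wald}, the hypotheses $\Hy_{i-1}$ and
$\Hy_i$ are separated by an indifference zone $(\theta_i',\theta_i'')$, where
$\theta_1'<\theta_1''\le\theta_2'<\dots<\theta_{m-1}''$. With $\theta_0''=-\infty$ and
$\theta_m'=\infty$, the risk to be controlled is
\[
\Pr\{\text{Reject }\Hy_i\mid\theta\},\qquad
\theta\in\varTheta_i=\{\theta\in\Theta:\theta_i''\le\theta\le\theta_{i+1}'\}.
\]

Chen \cite{Chen} gave a general construction for this problem. At each of $s$ stages, the
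exact tail probabilities of an estimator under $\theta_i'$ and $\theta_i''$ are compared with
levels $\al_i$ and $\beta_i$. His main theorem \cite[Theorem 2]{Chen} establishes monotonicity
properties of the operating characteristics, together with the guarantee
\begin{equation}\label{chen}
\Pr\{\text{Reject }\Hy_i\mid\theta\}\le s(\overline\al_i+\overline\beta_i),\qquad
\theta\in\varTheta_i .
\end{equation}
Here $\overline\al_i=\max_{j>i}\al_j$ and $\overline\beta_i=\max_{j\le i}\beta_j$, an empty
maximum being $0$. The factor $s$ comes from a union bound, and Chen recovers the loss by tuning
the levels numerically for each model. We ask what the correct factor is.

The effect of repeating a significance test has been studied since the computations of
Armitage, McPherson and Rowe \cite{AMR} and Pocock \cite{Pocock}. The analytic results closest
to our question are of three kinds. First, nonlinear renewal theory gives precise
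approximations for a fixed exponential family \cite{Siegmund,Woodroofe}. These are not uniform
in the distribution. Second, exponential martingales give bounds valid at all sample sizes
\cite{Garivier,Howard}. In particular, Garivier \cite[Theorem 1]{Garivier} bounds by
$2e\al\lceil\ln(1/\al)\ln s\rceil$ the probability that the Chernoff bound for either tail
falls to $\al$ within $s$ observations. Such results need exponential moments. They also do not
control a test that uses exact tails at the same level, since that test rejects more often.
Third, Kuchibhotla and Zheng \cite{KZ} replace Chernoff bounds by the sharper bounds of Bentkus,
for bounded variables and up to constant factors. None of these results identifies the worst
case over distributions. The expected sample size of multistage tests \cite{Lorden,Bartroff} is
a separate subject, which we do not treat.

We replace $s$ by an effective number of stages $s_\al$. The resulting bounds have the
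following properties: i) they hold for every distribution of the summands; ii) they grow only
with $\ln(n_s/n_1)$, however many stages are used; iii) they have the optimal order for every
choice of sample sizes; iv) for non-decreasing group sizes they are asymptotically exact,
including the constant, and Chen's own tests attain them. The last property is our main result.
Section 2 states the underlying theorem on sums. Section 3 derives the improvement of Chen's
theorem. Section 4 treats common designs, and Section 5 concludes. The proofs of the theorems
are collected in the appendices.

We write $L=\ln(1/\al)$, $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$ and
$\kl(v,u)=v\ln\frac vu+(1-v)\ln\frac{1-v}{1-u}$. For a probability measure $Q$ on $[0,1]$ with
density $q$, we put $I(Q)=I(q)=\int_0^1q\ln q$. If $Q$ has no density, $I(Q)=\infty$.

\section{Repeated Use of Exact Tail Probabilities}

In this section $X_1,X_2,\dots$ are arbitrary i.i.d.\ real random variables. Let
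\[
S_n=X_1+\dots+X_n,\qquad G_n(x)=\Pr\{S_n\ge x\},\qquad p_n=G_n(S_n).
\]
Thus $p_n$ is the exact one-sided $p$-value at sample size $n$. For sample sizes
$n_1<\dots<n_s$ and $\al\in(0,1)$, define
\[
\Psi(\al)=\sup\ \Pr\{p_{n_\ell}\le\al\text{ for some }\ell\le s\},
\]
where the supremum is over all distributions of $X_1$. We set $\Psi(0)=0$. The union bound
gives $\Psi(\al)\le s\al$.

\subsection{Effective Number of Stages}

The group sizes are $d_1=n_1$ and $d_\ell=n_\ell-n_{\ell-1}$. Put $\gamma_1=1$ and
\[
x_\ell=\frac{Ld_\ell}{n_\ell},\qquad \gamma_\ell=1-e^{-x_\ell}=1-\al^{d_\ell/n_\ell},
\qquad \ell=2,\dots,s.
\]
The {\it effective number of stages} and the {\it irregularity} of the design are
\[
s_\al=\sum_{\ell=1}^s\gamma_\ell,\qquad V_\al=\sum_{\ell=2}^s|\gamma_\ell-\gamma_{\ell-1}|.
\]
Since $\gamma_\ell\le x_\ell\le L\ln(n_\ell/n_{\ell-1})$, we have
\begin{equation}\label{seff}
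s_\al\le\min\{s,\ 1+L\ln(n_s/n_1)\}.
\end{equation}

\subsection{Worst-Case Crossing Probability}

\begin{theorem}\label{main}
For every $\ep\in(0,1)$ there are $\al_0>0$ and $C<\infty$, depending only on $\ep$, such that
the following statements hold for every $s$ and all $n_1<\dots<n_s$.

(I) For every $\al\in(0,1)$, $\ \Psi(\al)\le\al\min\{s,\ 27s_\al-17\}$.

(II) For $\al\le\al_0$, $\ \Psi(\al)\ge(1-\ep)(1-e^{-\al s_\al})$.

(III) For $\al\le\al_0$,
$\ \Psi(\al)\le1-\exp\big(-\al\,[(1+\ep)s_\al+C(1+V_\al)]\big)$.

(IV) If $d_1\le d_2\le\dots\le d_s$ and $\al\le\al_0$, then
\[
1-\ep\le\frac{\Psi(\al)}{1-e^{-\al s_\al}}\le1+\ep .
\]
\end{theorem}

The proof is in Appendix \ref{appmain}. Since $\al\le\Psi(\al)\le1$, statements (I) and (II)
show that $\Psi(\al)$ is always within an absolute constant factor of $1-e^{-\al s_\al}$.

The difficult part is the constant $1+\ep$ in (III). We outline the argument, which is carried
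out in Appendix \ref{applocal}. Given the rare event $\{p_n\le\al\}$, blocks of about $n/L$
observations behave like a mixture of i.i.d.\ sequences. If the mixture did not depend on $n$,
the crossing probability over a few stages would be $\al$ times the expected maximum of a
likelihood ratio martingale, which can be bounded through entropy. For a general distribution
the mixture does depend on $n$. We show that its components are totally ordered and that its
weight can move in only one direction in the long run, so that it settles down.

Several ingredients are borrowed. The geometric grouping of stages in (I) is the usual peeling
device \cite{Garivier}, and the use of windows of relative length of order $1/L$ goes back to
Pickands \cite{Pickands}. Entropy bounds and de Finetti mixtures are familiar tools for
conditioned samples \cite{Csiszar,DF}. Further attributions accompany the lemmas.

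\section{Risks of Multistage Tests}

\subsection{Stopping and Decision Rules}

We return to the testing problem. For an estimator $\varphi_n$ based on $X_1,\dots,X_n$, let
$F_n(z,\theta)=\Pr\{\varphi_n\le z\mid\theta\}$ and
$G_n(z,\theta)=\Pr\{\varphi_n\ge z\mid\theta\}$. We make two assumptions.
\begin{description}
\item[(A1)] There is a real function $\psi$ such that each $\varphi_n$ is a non-decreasing
function of $\sum_{i=1}^n\psi(X_i)$.
\item[(A2)] $F_n(z,\theta)$ is non-increasing and $G_n(z,\theta)$ is non-decreasing in $\theta$.
\end{description}
The unimodal-likelihood assumption of \cite{Chen} implies (A2), as shown in Appendix B of that
paper. By a {\it test with levels} $\al_i,\beta_i$ $(1\le i\le m-1)$ we mean any rule that stops
at one of $n_1,\dots,n_s$ and accepts one hypothesis, and that accepts $\Hy_j$ at sample size
$n$ only if
\begin{equation}\label{rule}
G_n(\varphi_n,\theta_j')\le\al_j\ \ (\text{when }j\ge1)\quad\text{and}\quad
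F_n(\varphi_n,\theta_{j+1}'')\le\beta_{j+1}\ \ (\text{when }j\le m-2).
\end{equation}
The tests of \cite[Theorems 2 and 3]{Chen} satisfy (\ref{rule}) by construction.

For $m=2$, the test of \cite[Theorem 2]{Chen} is as follows. Let $f_n$ be the largest possible
value $z\le\theta_1''$ of $\varphi_n$ with $F_n(z,\theta_1'')\le\beta_1$. Let $g_n$ be the
smallest possible value $z\ge\theta_1'$ with $G_n(z,\theta_1')\le\al_1$. The test accepts
$\Hy_0$ if $\varphi_n\le\min\{f_n,(f_n+g_n)/2\}$ and accepts $\Hy_1$ if
$\varphi_n>\max\{g_n,(f_n+g_n)/2\}$. It stops by stage $s$ when $f_{n_s}\ge g_{n_s}$, which we
always require.

\subsection{Risk Bounds}

\begin{theorem}\label{tests}
Assume (A1) and (A2). Every test with levels $\al_i,\beta_i$ satisfies (I)--(III) below.

(I) $\Pr\{\text{Reject }\Hy_i\mid\theta\}\le\Psi(\overline\al_i)+\Psi(\overline\beta_i)$ for
$\theta\in\varTheta_i$ and $0\le i\le m-1$.

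(II) $\Pr\{\text{Accept }\Hy_i\mid\theta\}$ is at most $\Psi(\al_i)$ if $i\ge1$ and
$\theta\le\theta_i'$. It is at most $\Psi(\beta_{i+1})$ if $i\le m-2$ and
$\theta\ge\theta_{i+1}''$.

(III) For $m\ge3$, the probability of rejecting both $\Hy_0$ and $\Hy_{m-1}$ is at most
$\Psi(\max_{i\le m-2}\al_i)$ on $\varTheta_0$ and at most $\Psi(\max_{i\ge2}\beta_i)$ on
$\varTheta_{m-1}$.

The bounds are sharp in the following sense.

(IV) Fix the sample sizes and let $m=2$. Let $R(\al)$ be the supremum of
$\Pr\{\text{Reject }\Hy_0\mid\theta_1'\}$ over Chen's tests with $\al_1=\al$, any $\beta_1$,
and $\varphi_n$ the sample mean, in natural exponential families with bounded support
parametrized by the mean. Then Theorem \ref{main} holds with $R$ in place of $\Psi$.
\end{theorem}

The proof is in Appendix \ref{apptests}. Under (A1), Theorems \ref{main} and \ref{tests}
sharpen all four statements of \cite[Theorem 2]{Chen} that contain the factor $s$, namely
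(III), (IV), (V) and (IX) there. The tests are unchanged, so their monotonicity properties and
bounded sample sizes are retained.

An assumption such as (A1) is unavoidable. Take $\Theta=\{0,1\}$ and $X_i\sim N(\theta,1)$, and
let $\Phi$ be the standard normal distribution function. Put $\varphi_n=\Phi(X_n)/(2n)$ if the
sample mean is at most $1/2$, and $\varphi_n=1-1/(2n)$ otherwise. This estimator is consistent.
It has the unimodal-likelihood property because only one parameter value lies on each side of
it. Under $\theta=0$, however, $G_n(\varphi_n,0)-1+\Phi(X_n)\to0$ in probability. With
$n_\ell=n+\ell$ and $n\to\infty$, the crossing probability therefore tends to $1-(1-\al)^s$,
while $s_\al\to1$.

\section{Applications}

\subsection{Groups of Equal Size}

If $n_\ell=\ell n_1$, then $s_\al=1+\sum_{\ell=2}^s(1-\al^{1/\ell})$, and Theorem
\ref{main}(IV) applies. As $\al\to0$,
\[
s_\al\sim\begin{cases}
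s&\text{if }s/L\to0,\\
L\int_0^\kappa(1-e^{-1/x})\,dx&\text{if }s/L\to\kappa\in(0,\infty),\\
L\ln(s/L)&\text{if }s/L\to\infty .
\end{cases}
\]
So the bound $s\al$ is asymptotically exact if and only if $s=o(L)$. We can also find the best
level for a fixed risk.

\begin{corollary}
Fix $\delta\in(0,1)$. For $s$ equal groups let $\al^*=\sup\{\al:\Psi(\al)\le\delta\}$. Then
\[
\al^*\sim\frac{-\ln(1-\delta)}{\ln s\,\ln\ln s}\qquad\text{as }s\to\infty .
\]
\end{corollary}

Indeed, $\al=c/(\ln s\,\ln\ln s)$ gives $\al s_\al\to c$ and hence $\Psi(\al)\to1-e^{-c}$, and
$\Psi$ is non-decreasing. By comparison, (\ref{chen}) certifies only the level $\delta/s$.

\subsection{Geometric Sample Sizes}

If $n_\ell=n_1\rho^{\ell-1}$, then $s_\al=1+(s-1)(1-\al^{1-1/\rho})$ and $V_\al\le1$.
Statements (II) and (III) of Theorem \ref{main} give $\Psi(\al)\sim1-e^{-\al s_\al}$ whenever
$\al\to0$ and $s_\al\to\infty$. The ratio $\rho$ may depend on $\al$.

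\subsection{Common Distributions}

Assumptions (A1) and (A2) hold for the estimators used in \cite{Chen} for a binomial
proportion, a Poisson mean, a normal mean with known variance, a normal variance with known
mean, and an exponential or Gamma scale. By (\ref{seff}) and Theorem \ref{main}(I), if all
levels equal $\al$, then every risk is at most
\[
2\al\,[\,10+27\ln(1/\al)\ln(n_s/n_1)\,],
\]
whatever the number of stages and of hypotheses.

\section{Conclusion}

For estimators based on i.i.d.\ sums, the factor $s$ in Chen's risk bounds can be replaced by a
constant multiple of $s_\al$. For non-decreasing group sizes, the worst-case one-sided risk is
asymptotic to $1-e^{-\al s_\al}$. Some limitations remain. The constants $\al_0$ and $C$ come
from a compactness argument and are not explicit. The explicit bound improves on $s\al$ only
when there are many stages. We have not found the exact constant when $V_\al$ is comparable to
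$s_\al$ and the group sizes are arbitrary, or for the two-sided risks of the middle hypotheses.
Sampling without replacement is not covered.

\appendix

\section{Preliminary Results}

Call the distribution of $X_1$ {\it smooth} if it has an everywhere positive density. In that
case $p_n$ is uniform on $(0,1)$, and $\{p_n\le\al\}$ is an event $\{S_n\ge b\}$ of probability
$\al$.

\begin{lemma}\label{smooth}
The supremum defining $\Psi(\al)$ may be restricted to smooth distributions.
\end{lemma}

\begin{proof}
Add independent $N(0,\sigma^2)$ noise to the $X_i$, and let $p_n^\sigma$ be the new $p$-values.
By Fatou's lemma, $\limsup_{\sigma\to0}p_n^\sigma\le p_n$. Hence, for $\al'>\al$,
\[
\Pr\{\min_\ell p_{n_\ell}\le\al\}
\le\liminf_{\sigma\to0}\Pr\{\min_\ell p^\sigma_{n_\ell}\le\al'\}
\le\sup_{\sigma>0}\Pr\{\min_\ell p^\sigma_{n_\ell}\le\al\}+s(\al'-\al).
\]
Let $\al'$ decrease to $\al$.
\end{proof}

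The next lemma is a form of Han's inequality \cite{Han}.

\begin{lemma}\label{han}
Let $B$ be an event of probability $p>0$ that is a symmetric function of $X_1,\dots,X_N$. The
conditional law of any $k$ of these variables given $B$ has relative entropy at most
$(k/N)\ln(1/p)$ with respect to their unconditional law.
\end{lemma}

\begin{proof}
Denote this relative entropy by $D_k$. By the chain rule, $D_{k+1}-D_k$ is the mean relative
entropy of the law of $X_{k+1}$ given $B$ and $X_1,\dots,X_k$. By convexity, dropping $X_1$
from the conditioning does not increase it. By symmetry, the result is $D_k-D_{k-1}$. So $D_k$
is convex in $k$, with $D_0=0$ and $D_N=\ln(1/p)$.
\end{proof}

The following lemma moves a stage to a slightly larger sample size. It combines Lemma
\ref{han} with the argument of L\'evy's maximal inequality, and it is close in spirit to the
noise stability of half-spaces \cite{Peres,KK}.

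\begin{lemma}\label{shift}
Let the distribution be smooth and let $0<u<1<c$. Let $\mathcal N,\mathcal N'$ be finite sets
of positive integers such that for each $n\in\mathcal N$ some $N\in\mathcal N'$ satisfies
$0\le L(1-n/N)\le\kl(u/c,u)$. Then
\[
\Pr\Big\{\min_{n\in\mathcal N}p_n\le\al\Big\}
\le\frac1{1-u}\Pr\Big\{\min_{N\in\mathcal N'}p_N\le c\al\Big\}.
\]
\end{lemma}

\begin{proof}
Take such a pair with $n<N$. Write $\{p_n\le\al\}=\{S_n\ge b\}$ and $Y=S_N-S_n$, and choose $y$
with $\Pr\{Y<y\}=u$. Let $B=\{S_N\ge b+y\}$ and $p=\Pr(B)$. On $B\cap\{Y<y\}$ we have $S_n>b$,
so independence gives $\Pr\{Y<y\mid B\}\le u\al/p$. If $p>c\al$, then Lemma \ref{han} and the
data processing inequality give
\[
\kl(u/c,u)<\kl(\Pr\{Y<y\mid B\},u)\le(1-n/N)\ln(1/p)\le(1-n/N)L,
\]
a contradiction. Hence $p\le c\al$, and $p_N\le c\al$ on $\{S_n\ge b,\ Y\ge y\}$. It follows
that $\Pr\{p_N\le c\al\mid X_1,\dots,X_n\}\ge1-u$ on $\{p_n\le\al\}$. This also holds if $n=N$.
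Now decompose according to the first $n\in\mathcal N$ with $p_n\le\al$.
\end{proof}

Harremo\"es \cite{Har} bounded the expected maximum of a likelihood ratio martingale by its
entropy. We need a version for i.i.d.\ factors. The time reversal in the proof is standard in
renewal theory \cite{Siegmund}.

\begin{lemma}\label{lr}
Let $q$ be a probability density on $(0,1)$ with $I=I(q)<\infty$. Let $M_0=1$ and
$M_i=q(U_1)\cdots q(U_i)$, where the $U_i$ are independent and uniform. Then
$\E\max_{0\le i\le j}M_i\le2+j(1-e^{-I})$.
\end{lemma}

\begin{proof}
Let $\E_q$ denote expectation when the $U_i$ are i.i.d.\ with density $q$. Put $W_i=\ln M_i$,
$Z_k=\min_{1\le i\le k}W_i$ and $Z_0=0$. A change of measure, reversal of the increments and
concavity give
\[
\E\Big(M_k-\max_{i<k}M_i\Big)^+=\E_q\big(1-e^{-Z_k^+}\big)
\le1-e^{-I}+e^{-I}(\E_qZ_k^+-I).
\]
Splitting off the first increment gives $\E_qZ_k=I-\E_qZ_{k-1}^-$. Hence
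$\E_qZ_k^+-I=\E_qZ_k^--\E_qZ_{k-1}^-$. Summing over $k\le j$, we get
\[
\E\max_{i\le j}M_i\le1+j(1-e^{-I})+\E_qZ_j^-.
\]
Under $q$, the sequence $e^{-W_i}$ is a non-negative supermartingale starting at $1$. So
$Z_j^->x$ has probability at most $e^{-x}$, and $\E_qZ_j^-\le1$.
\end{proof}

\section{A Sharp Bound for Equally Spaced Stages}\label{applocal}

\begin{lemma}\label{local}
Let $\eta>0$ and $0<a<b$. There are $\al_*>0$ and an integer $T_0$ with the following property.
For every smooth distribution, every $\al\le\al_*$ and all positive integers $n,d$ with
$dL/n\in[a,b]$, some $T\in\{1,\dots,T_0\}$ satisfies
\begin{equation}\label{loc}
\Pr\{p_{n+td}\le\al\text{ for some }0\le t<T\}\le(1+\eta)\,\al T(1-e^{-dL/n}).
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence of distributions and of triples $(\al,n,d)$ with
$\al\to0$ and $dL/n\to h\in[a,b]$, whose $\nu$-th member violates (\ref{loc}) for all
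$T\le\nu$. We suppress the index $\nu$. Note that $K=\lfloor n/d\rfloor\to\infty$.

\medskip\noindent{\it Step 1: Limits of conditional densities.}
Write $S_{n+td}=S_{n-Kd}+Y_1+\dots+Y_{K+t}$, where the $Y_i$ are sums of successive blocks of
$d$ observations. We have $Y_i=y(U_i)$, with $y$ increasing and the $U_i$ independent and
uniform on $(0,1)$. For $t\ge0$ let
\[
A_t=\{p_{n+td}\le\al\}=\{S_{n+td}\ge b_t\},\qquad
H_k(x)=\Pr\{S_{n-Kd}+Y_1+\dots+Y_k\ge x\}.
\]
A {\it word} of length $|u|=j\ge0$ is a point $u\in(0,1)^j$, and $uz$ denotes concatenation.
Put $y(u)=\sum_iy(u_i)$ and
\begin{equation}\label{rho}
\rho_t(u)=\al^{-1}H_{K+t-|u|}\big(b_t-y(u)\big).
\end{equation}
On words of length $j$, this is the density of $(U_1,\dots,U_j)$ given $A_t$. It is
non-decreasing in each coordinate, and $\int\rho_t\ln\rho_t\le jdL/n$ by Lemma \ref{han}.

The coordinatewise non-decreasing densities $f$ on $(0,1)^j$ with $\int f\ln f\le jb$ have
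compact closure $\mathcal K_j$ in $L^1$. Indeed, they are uniformly integrable, and
$\min\{f,M\}$ is within $jM/k$ in $L^1$ of a step function on the grid of mesh $1/k$. Along a
subsequence, therefore, $\rho_t\to v_t$ in $L^1$ and almost everywhere, for all $t$ and $j$.
Fatou's lemma gives $\int_{(0,1)^j}v_t\ln v_t\le jh$.

Condition on $Y_{K+t+1},\dots,Y_{K+t+j}$. Then $A_t,\dots,A_{t+j}$ become nested events, each
requiring $S_{n+td}$ to reach some threshold. The conditional probability of their union is
the largest of their conditional probabilities. Hence
\[
\frac{\Pr(A_t\cup\dots\cup A_{t+j})}\al
=\int\max_{0\le i\le j}\rho_{t+i}(u_1,\dots,u_i)\,du\ \longrightarrow\
\kappa_{t,j}:=\int\max_{0\le i\le j}v_{t+i}(u_1,\dots,u_i)\,du .
\]
By our supposition,
\begin{equation}\label{contra}
\kappa_{0,T-1}\ge(1+\eta)T(1-e^{-h})\qquad\text{for all }T\ge1.
\end{equation}

\medskip\noindent{\it Step 2: Mixtures.}
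Let $\mathcal P$ be the compact space of probability measures on $[0,1]$, metrized by the $L^1$
distance between distribution functions. For fixed $t$, the densities $v_t$ are symmetric and
consistent as $j$ varies. By de Finetti's theorem, they are the densities of
$\int Q^{\otimes j}\,w_t(dQ)$ for a probability measure $w_t$ on $\mathcal P$. We claim that
\begin{equation}\label{ent}
\int I(Q)\,w_t(dQ)\le h.
\end{equation}
Partition $[0,1]$ into $k$ equal cells. Let $\widehat I$ be the relative entropy of the cell
frequencies of $u_1,\dots,u_j$ with respect to the uniform frequencies. Under Lebesgue measure
each frequency vector has probability at most $e^{-j\widehat I}$, so
$\int e^{j\widehat I}\le(j+1)^k$. The variational formula for entropy then gives
$j\int\widehat Iv_t\le jh+k\ln(j+1)$. Divide by $j$ and let $j\to\infty$, using the law of large
numbers. Then let $k\to\infty$ through powers of $2$. This proves (\ref{ent}).

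Put $w=\sum_{t\ge0}2^{-t-1}w_t$ and $a_t=dw_t/dw$. By (\ref{ent}), $w$-almost every $Q$ has a
density. We identify $Q$ with the jointly measurable version
$q(x)=\limsup_k kQ((x,x+1/k])$, and write $q(u)=\prod_iq(u_i)$ for words. Then
$v_t(u)=\int a_t(q)q(u)\,w(dq)$ for almost every $u$.

\medskip\noindent{\it Step 3: A sign condition.}
Let $|u|-|u'|=t-t'$, and let $z$ be any word. In (\ref{rho}), $\rho_t(uz)$ and
$\rho_{t'}(u'z)$ involve the same non-increasing function $H_k$. The difference of its two
arguments does not depend on $z$. So $\rho_t(uz)-\rho_{t'}(u'z)$ does not take both signs as
$z$ varies. Consequently, for almost every $(u,u')$ and every $k$, the function
$z\mapsto v_t(uz)-v_{t'}(u'z)$ on $(0,1)^k$ is a.e.\ non-negative or a.e.\ non-positive. This
function is the density of $\int Q^{\otimes k}\,d\sigma$, where $\sigma$ is the finite signed
measure
\[
\sigma(dq)=[a_t(q)q(u)-a_{t'}(q)q(u')]\,w(dq).
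\]
The image of $\int Q^{\otimes k}d\sigma$ under the empirical measure map converges weakly to
$\sigma$ as $k\to\infty$. One of the two signs occurs for infinitely many $k$. Hence
$\sigma\ge0$ or $\sigma\le0$.

If $t=t'$ and $u>u'$ are single letters, the same argument gives $\sigma\ge0$. Thus $w$-almost
every $Q$ has a non-decreasing density, and our version $q$ is then non-decreasing and
right-continuous. By Fubini's theorem, $(w\otimes w)$-almost every pair $(q,r)$ satisfies
\begin{equation}\label{sign}
[a_t(q)q(u)-a_{t'}(q)q(u')]\,[a_t(r)r(u)-a_{t'}(r)r(u')]\ge0
\end{equation}
for all $t,t'$ and almost all words with $|u|-|u'|=t-t'$. By right-continuity, it does so for
all such words. Call a pair of non-decreasing densities {\it compatible} if it has this
property and each member has $a_t>0$ for some $t$. Almost every pair is compatible.

\medskip\noindent{\it Step 4: Compatible densities are ordered.}
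Let $(q,r)$ be compatible, with $a_t(q)>0$ and $a_{t'}(r)>0$. If $a_{t'}(q)=a_t(r)=0$, then
(\ref{sign}) fails for letters near $1$. So both weights are positive at some common time.
Taking both indices in (\ref{sign}) equal to that time, we obtain
\begin{equation}\label{como}
[q(u)-q(u')]\,[r(u)-r(u')]\ge0\qquad\text{whenever }|u|=|u'|.
\end{equation}
The sets $J_q=\{q>0\}$ and $J_r=\{r>0\}$ are intervals with right endpoint $1$. We claim that,
after interchanging $q$ and $r$ if necessary, there are $c>0$ and $\lambda\in[0,1]$ with
\begin{equation}\label{order}
J_r\subseteq J_q,\qquad q=c\,r^\lambda\ \text{ on }J_r,\qquad
\lambda=0\ \text{ if }J_r\ne J_q .
\end{equation}
Suppose first that some $z$ lies in $J_q\setminus J_r$, and let $z_1,z_2\in J_r$. Apply
(\ref{como}) to the words $(z,z_1,\dots,z_1)$ and $(z_2,\dots,z_2)$ of length $k+1$. This gives
$q(z)q(z_1)^k\le q(z_2)^{k+1}$ for all $k$, so $q(z_1)\le q(z_2)$. Thus $q$ is constant on
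$J_r$.

Suppose next that $J_q=J_r$. Consider the linear forms $\sum e_i\ln q(z_i)$ and
$\sum e_i\ln r(z_i)$ in finitely supported weights $e_i$ on $J_r$ with $\sum e_i=0$. By
(\ref{como}), their product is non-negative for integer weights, and hence for rational and
real weights. Therefore one form is a multiple of the other by some $\lambda\in[0,1]$. This
proves (\ref{order}).

Let $\mu(q)$ denote the mean of $q$. Under (\ref{order}), $r/q$ is non-decreasing on $J_q$. So
$r$ is stochastically larger than $q$, and their distance in $\mathcal P$ is $\mu(r)-\mu(q)$.
By continuity, $\mu$ is an isometry on the support of $w$. Note also that a non-decreasing
density has $\mu\ge1/2$, with equality only if it is uniform.

\medskip\noindent{\it Step 5: The lower components lose weight.}
Fix $t_0$ and $x\ge1/2$ with $w_{t_0}\{\mu>x\}>0$. We show that there is $t_1$ such that, for
$w$-almost every $q$ with $\mu(q)\le x$,
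\begin{equation}\label{decay}
a_t(q)\le a_{t_0}(q)\ \text{ for all }t\ge t_1,\qquad\text{and}\qquad
a_t(q)\to0\ \text{ if }\mu(q)>1/2 .
\end{equation}
Since $\int\sum_t(t+1)^{-2}a_t\,dw<\infty$, we have $a_t=O(t^2)$ almost everywhere. So we can
fix $r$, compatible with almost every $q$, such that $\mu(r)>x$, $a_{t_0}(r)>0$ and
$a_t(r)=O(t^2)$. Let $q$ be compatible with $r$ and have $\mu(q)\le x$. As $\mu(q)<\mu(r)$,
(\ref{order}) holds without interchange. Put $k=t-t_0\ge1$. By (\ref{sign}), for words with
$|u|-|u'|=k$,
\begin{equation}\label{imp}
a_t(r)r(u)<a_{t_0}(r)r(u')\quad\Longrightarrow\quad a_t(q)q(u)\le a_{t_0}(q)q(u').
\end{equation}

{\it Case (i): $r$ is not constant on $J_r$.} Choose $z_1,z_2\in J_r$ with
$\Delta=\ln[r(z_2)/r(z_1)]>0$. For words in these two letters with $|u|-|u'|=k$, the quantity
$\ln[r(u)/r(u')]$ takes every value in $k\ln r(z_1)+\Delta\mathbb Z$. Choose words for which it
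equals $-\omega_t$, where $3\ln t\le\omega_t\le3\ln t+\Delta$. The premise of (\ref{imp}) then
holds for all large $t$, independently of $q$. Hence
\begin{equation}\label{case1}
a_t(q)\le a_{t_0}(q)\,c^{-k}e^{\lambda\omega_t}.
\end{equation}
If $\lambda=0$, then $c=\sup q\ge1$, with strict inequality unless $q$ is uniform, and
(\ref{decay}) follows.

If $\lambda>0$, then $J_q=J_r$ and $\ln c=-\Lambda(\lambda)$, where
$\Lambda(\lambda)=\ln\int_{J_r}r^\lambda$. The mean of $r^\lambda e^{-\Lambda(\lambda)}$ tends
to $\mu(r)>x$ as $\lambda\to1$. So $\lambda\le\lambda_0$ for some $\lambda_0\in(0,1)$ that does
not depend on $q$. The function $\Lambda$ is convex, $\Lambda(0)\le0$, and
$\Lambda(\lambda_0)<0$ by Jensen's inequality. Hence $\ln c\ge\lambda|\Lambda(\lambda_0)|$. The
factor multiplying $a_{t_0}(q)$ in (\ref{case1}) is therefore at most
$\exp(-\lambda[k|\Lambda(\lambda_0)|-\omega_t])$, and (\ref{decay}) follows again.

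{\it Case (ii): $r$ is constant on $J_r$.} Then $J_r=[\xi,1)$ with $\xi>0$, and $q$ equals a
constant $c_1=\sup q\ge1$ there. From $\mu(q)\ge c_1(1-\xi)\mu(r)$ we get
$c_1(1-\xi)\le x/\mu(r)<1$. Apply (\ref{imp}) with $u'$ empty and $u=(z,\xi,\dots,\xi)$, where
$z<\xi$, so that $r(u)=0$. Averaging over $z\in(0,\xi)$ gives
\[
a_t(q)\ c_1^{k-1}\,\frac{1-c_1(1-\xi)}\xi\le a_{t_0}(q).
\]
The factor multiplying $a_t(q)$ equals $1$ at $c_1=1$. For all large $k$ it is increasing in
$c_1$ on the whole range found above. For fixed $c_1>1$ it tends to infinity with $k$. This
proves (\ref{decay}).

\medskip\noindent{\it Step 6: Convergence and conclusion.}
Let $\mu^*$ be the maximum of $\mu$ on the support of $w$. If $1/2\le x<\mu^*$, then
$w_{t_0}\{\mu>x\}>0$ for some $t_0$. So (\ref{decay}) and dominated convergence give
$w_t\{1/2<\mu\le x\}\to0$. Next let $\pi_t=w_t\{\mu=1/2\}$. If $\pi_{t_0}<1$, then
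(\ref{decay}) with $x=1/2$ gives $\limsup_t\pi_t\le\pi_{t_0}$. The same inequality is trivial if
$\pi_{t_0}=1$. Hence $\pi_t$ converges. It follows that the law of $\mu$ under $w_t$ converges
to a law on $\{1/2,\mu^*\}$. By Step 4, $w_t$ converges weakly to some $w_\infty$. Since $I$ is
lower semicontinuous, $w_\infty$ satisfies (\ref{ent}).

On words of length $j$, the densities $v_t$ lie in the compact set $\mathcal K_j$ and converge
weakly as measures. They therefore converge in $L^1$ to $\int q(u)\,w_\infty(dq)$. By Lemma
\ref{lr} and Jensen's inequality,
\[
\limsup_{t\to\infty}\kappa_{t,j}
\le\iint\max_{0\le i\le j}q(u_1,\dots,u_i)\,du\ w_\infty(dq)\le2+j(1-e^{-h}).
\]
The union bound gives $\kappa_{0,k(j+1)-1}\le\sum_{i=0}^{k-1}\kappa_{i(j+1),j}$. Divide by $k$,
let $k\to\infty$, and use (\ref{contra}). We obtain
\[
(1+\eta)(j+1)(1-e^{-h})\le2+j(1-e^{-h})
\]
for every $j$. This is false for large $j$, and the lemma is proved.
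\end{proof}

\section{Proof of Theorem \ref{main}}\label{appmain}

By Lemma \ref{smooth}, we may assume a smooth distribution in the upper bounds. We shall use
the inequality
\begin{equation}\label{sumx}
\sum_{i=\ell+1}^kx_i\ge L(1-n_\ell/n_k),\qquad\ell<k,
\end{equation}
which holds because $x_i\ge Ld_i/n_k$ for $i\le k$.

\subsection{Statement (I)}

Let $h=\kl(7/30,7/10)=0.46299\ldots$, which exceeds $\ln(27/17)=0.46262\ldots$. Put $N_1=n_s$.
As long as possible, let $N_{j+1}$ be the largest $n_\ell$ with $L(1-n_\ell/N_j)>h$. This
produces $N_1>\dots>N_J$. Lemma \ref{shift} with $u=7/10$ and $c=3$, followed by the union
bound, gives $\Psi(\al)\le10J\al$.

By (\ref{sumx}) and the subadditivity of $1-e^{-x}$, the sum of the $\gamma_\ell$ with
$N_{j+1}<n_\ell\le N_j$ is at least $1-e^{-h}\ge10/27$. Hence $10(J-1)\le27(s_\al-1)$, which
proves (I).

\subsection{Statement (II)}\label{applower}

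Let $\xi_1,\xi_2,\dots$ be independent and uniform on $(0,1)$. Put
\[
M_n=\max_{i\le n}\xi_i,\qquad t_\ell=\al^{1/n_\ell},\qquad A_\ell=\{M_{n_\ell}\le t_\ell\}.
\]
Take $X_i=-e^{c\xi_i}$ with $c>0$. Then $e^{cM_n}\le-S_n\le ne^{cM_n}$, and so
\begin{equation}\label{pmax}
p_n\le(M_n+c^{-1}\ln n)^n .
\end{equation}
Letting $c\to\infty$ gives $\Psi(\al)\ge\Pr(A_1\cup\dots\cup A_s)$.

Assume that $L$ is large, and put
\[
\eta=L^{-1/2},\qquad\ep'=\eta+L^{-1}+\al^{\eta/2}(1+2L\ln L).
\]
Then $\ep'\to0$ as $\al\to0$. Let $u_\ell$ be the probability that none of
$A_\ell,\dots,A_s$ occurs, and set $u_{s+1}=1$ and $\gamma_{s+1}=1$. We claim that
\begin{equation}\label{rec}
u_{\ell+1}-u_\ell\ge\al\gamma_{\ell+1}(u_{\ell+1}-\ep'),\qquad1\le\ell\le s .
\end{equation}
The left side is the probability that $A_\ell$ occurs and no later $A_k$ does. For $\ell=s$ it
equals $\al$. Let $\ell<s$ and $N=n_{\ell+1}$. Let $E$ be the event that $A_\ell$ occurs and
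that $\xi_i>\al^{1/((1+\eta)N)}$ for some $n_\ell<i\le N$. By concavity,
\[
\Pr(E)=\al\big(1-e^{-x_{\ell+1}/(1+\eta)}\big)\ge\al\gamma_{\ell+1}/(1+\eta).
\]
On $E$, no $A_k$ with $N\le n_k\le(1+\eta)N$ occurs. For $n_k>(1+\eta)N$, let
$B_k=\{\xi_i\le t_k\text{ for }N<i\le n_k\}$. We have $A_k\subseteq B_k$, and the family
$(B_k)$ is independent of $E$. Moreover, $\Pr(B_k)=\al^{1-N/n_k}\le\al^{\eta/2}$. For
consecutive indices in this range,
\[
\Pr(B_{k-1}\mid B_k)=(t_{k-1}/t_k)^{n_{k-1}-N}\ge e^{-x_k},
\]
so $\Pr(B_k\setminus B_{k-1})\le\al^{\eta/2}L\ln(n_k/n_{k-1})$. The probability that some $B_k$
with $n_k\le L^2N$ occurs is thus at most $\al^{\eta/2}(1+2L\ln L)$.

If some $B_k$ with $n_k>L^2N$ occurs, then either $A_k$ occurs or $M_N>\al^{1/(L^2N)}$. This
has probability at most $1-u_{\ell+1}+1/L$. Hence no $B_k$ occurs with probability at least
$u_{\ell+1}-\ep'+\eta$. Since $y/(1+\eta)\ge y-\eta$ for $y\le1$, (\ref{rec}) follows.

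Rewrite (\ref{rec}) as $u_\ell-\ep'\le(1-\al\gamma_{\ell+1})(u_{\ell+1}-\ep')$. Iteration gives
$u_1-\ep'\le(1-\ep')e^{-\al s_\al}$. That is,
\begin{equation}\label{lower}
\Pr(A_1\cup\dots\cup A_s)\ge(1-\ep')(1-e^{-\al s_\al}),
\end{equation}
which proves (II).

\subsection{Statement (III)}

Fix $\eta\in(0,1/10)$ and put
\[
h_0=\min\Big\{\eta,\ \kl\Big(\frac\eta{1+\eta},\eta\Big)\Big\},\qquad
h_1=\frac{\eta h_0}4,\qquad h_2=\ln\frac1\eta .
\]
Take $T_0$ from Lemma \ref{local} for $\eta$ and the interval $[h_1/2,h_2]$, and let
$\tau=\eta h_1/(2T_0)$. From now on $\al$ is small in terms of $\eta$ alone. We apply Lemma
\ref{shift} with $u=\eta$ and $c=1+\eta$, and Lemma \ref{local} at the level $(1+\eta)\al$.

We divide the stages into runs of consecutive indices. The run that starts at $\ell$ is
defined as follows, and is cut off at $s$ if necessary.
\begin{itemize}
\item[(a)] If $\ell=1$ or $x_\ell>h_2$, the run is $\{\ell\}$.
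\item[(b)] If $h_1\le x_\ell\le h_2$, put $D=d_\ell$ and
$N=n_\ell+\lfloor h_0n_\ell/(2L)\rfloor$. Take $T$ from Lemma \ref{local} for $(N,D)$. The run
is $\{\ell,\dots,\ell+T-1\}$.
\item[(c)] If $x_\ell<h_1$, put $D=\lfloor h_0n_\ell/L\rfloor$ and $N=n_\ell+D$. Take $T$ from
Lemma \ref{local} for $(N,D)$. The run consists of the $i\ge\ell$ with $n_i\le n_\ell+TD$.
\end{itemize}
In case (c), $L/n_\ell\le x_\ell<h_1$, so $h_0/2\le DL/n_\ell\le h_0$. In both (b) and (c),
$N/n_\ell\to1$ as $\al\to0$, so Lemma \ref{local} does apply.

For a run $\mathcal R$, let $P(\mathcal R)=\Pr\{p_{n_i}\le\al\text{ for some }i\in\mathcal R\}$.
Call a run of type (b) or (c) {\it covered} if for each $i\in\mathcal R$ some $0\le t<T$
satisfies $0\le N+tD-n_i\le h_0n_\ell/L$. For a covered run, Lemmas \ref{shift} and
\ref{local} give
\begin{equation}\label{cov}
P(\mathcal R)\le\frac{(1+\eta)^2}{1-\eta}\,\al T\,(1-e^{-DL/n_\ell}).
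\end{equation}
Runs of type (c) are always covered. Every run has $P(\mathcal R)\le2T_0\al$. This follows from
the union bound in cases (a) and (b), and from Lemma \ref{shift} and the union bound in
case (c).

Call a run {\it regular} if it is not the last one and $|\gamma_i-\gamma_\ell|\le\tau$ for
$\ell\le i\le\ell'$, where $\ell'$ starts the next run. At most $1+V_\al/\tau$ runs are not
regular. We claim that every regular run satisfies
\begin{equation}\label{good}
P(\mathcal R)\le c_\eta\,\al\sum_{i\in\mathcal R}\gamma_i,\qquad
c_\eta=\frac{(1+\eta)^2}{(1-\eta)^2(1-2\eta)} .
\end{equation}
In case (a) this holds because $\gamma_\ell\ge1-\eta$. In the other cases $e^{-x_\ell}\ge\eta$,
so regularity gives $|x_i-x_\ell|\le2\tau/\eta=h_1/T_0$ for $\ell\le i\le\ell'$.

In case (b), $n_{\ell+i}/n_\ell=1+O(1/L)$ for $i<T$. Hence, for $t<T$,
\[
\frac L{n_\ell}\,|n_{\ell+t}-n_\ell-tD|
=\Big|\sum_{i=1}^t\Big(x_{\ell+i}\frac{n_{\ell+i}}{n_\ell}-x_\ell\Big)\Big|
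\le h_1+O(1/L)\le\frac{h_0}2 .
\]
The integer $|n_{\ell+t}-n_\ell-tD|$ is therefore at most $\lfloor h_0n_\ell/(2L)\rfloor$, so
the run is covered. We have $1-e^{-DL/n_\ell}=\gamma_\ell\ge h_1/2$, and thus
$\gamma_i\ge\gamma_\ell-\tau\ge(1-\eta)\gamma_\ell$ on the run. Now (\ref{cov}) gives
(\ref{good}).

In case (c), $n_{\ell'}>n_\ell+TD$ and $x_{\ell'}\le2h_1\le\eta DL/n_\ell$. By (\ref{sumx}),
\[
\sum_{i\in\mathcal R}x_i\ge\frac{TDL}{n_\ell+TD}-x_{\ell'}\ge(1-2\eta)\frac{TDL}{n_\ell}.
\]
On the run, $x_i\le2h_1\le\eta$, so $\gamma_i\ge(1-\eta)x_i$. Again (\ref{cov}) gives
(\ref{good}).

Summing over all runs, we obtain
\[
\sum_{\mathcal R}P(\mathcal R)\le\al\,[\,c_\eta s_\al+2T_0(1+V_\al/\tau)\,].
\]
The event that no crossing occurs in a given run is decreasing in each $X_i$. Decreasing events
of independent variables are positively correlated (Harris's inequality; see \cite{EPW}). So
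the probability of no crossing at any stage is at least
\[
\prod_{\mathcal R}(1-P(\mathcal R))\ge\exp\Big(-(1+\eta)\sum_{\mathcal R}P(\mathcal R)\Big),
\]
where we used that $P(\mathcal R)\le2T_0\al$ is small. Choosing $\eta$ with
$(1+\eta)c_\eta\le1+\ep$ proves (III).

\subsection{Statement (IV)}

The lower bound is (II). For $\ell\ge2$, the inequality $d_{\ell+1}\ge d_\ell$ gives
$x_{\ell+1}\ge x_\ell/(1+x_\ell/L)$. The last quantity is at least $x_\ell/2$ and at least
$x_\ell-x_\ell^2/L$. Therefore
\[
\gamma_\ell-\gamma_{\ell+1}\le\frac{x_\ell^2e^{-x_\ell/2}}L
=\frac{\gamma_\ell}L\cdot\frac{x_\ell^2}{2\sinh(x_\ell/2)}\le\frac{3\gamma_\ell}L,
\]
because $2\sinh(x/2)\ge x+x^3/24\ge x^2/3$. All $\gamma_\ell$ lie in $[0,1]$, so
$V_\al\le2+6s_\al/L$. By (III), for small $\al$,
\[
\Psi(\al)\le1-\exp\big(-\al[(1+2\ep)s_\al+3C]\big).
\]
If $s_\al\ge3C/\ep$, concavity bounds the right side by $(1+3\ep)(1-e^{-\al s_\al})$.

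Suppose instead that $s_\al<3C/\ep$. Since $n_\ell\le\ell d_\ell$, we have
$\gamma_\ell\ge1-\al^{1/\ell}$. For small $\al$, this forces $s\le6C/\ep+1$ and
$s\le(1+\ep)s_\al$. Then $\Psi(\al)\le s\al\le(1+3\ep)(1-e^{-\al s_\al})$ for small $\al$.
Replacing $\ep$ by $\ep/3$ proves (IV). \qed

\section{Proof of Theorem \ref{tests}}\label{apptests}

By (A1), $G_n(\varphi_n,\theta)$ is at least the upper $p$-value of $\sum_{i\le n}\psi(X_i)$
computed under $\theta$. Likewise, $F_n(\varphi_n,\theta)$ is at least the upper $p$-value of
$-\sum_{i\le n}\psi(X_i)$. Under $\theta$, each of the events
\[
\mathcal G(\al)=\{\min_\ell G_{n_\ell}(\varphi_{n_\ell},\theta)\le\al\},\qquad
\mathcal F(\al)=\{\min_\ell F_{n_\ell}(\varphi_{n_\ell},\theta)\le\al\}
\]
thus has probability at most $\Psi(\al)$. By (A2) and (\ref{rule}), acceptance of $\Hy_j$
implies $\mathcal G(\al_j)$ if $\theta\le\theta_j'$, and implies $\mathcal F(\beta_{j+1})$ if
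$\theta\ge\theta_{j+1}''$. This gives (II). These events increase with the level, so (III)
follows too. For $\theta\in\varTheta_i$, rejection of $\Hy_i$ implies
$\mathcal G(\overline\al_i)\cup\mathcal F(\overline\beta_i)$, which gives (I).

For (IV), statement (I) gives $R(\al)\le\Psi(\al)$. We use the notation of Appendix
\ref{applower}. By (\ref{lower}), it suffices to show that
$R(\al)\ge\Pr(A_1\cup\dots\cup A_s)$.

Consider the natural exponential family generated by the law of $X=-e^{c\xi}$. Let
$\theta'=-(e^c-1)/c$ be the mean of this law, and let $\theta''$ be the mean of its tilt by
$e^x$. Under $\theta''$, the density of $-X$ is proportional to $e^{-z}/z$ on $[1,e^c]$. So
$H(z)=\Pr\{-X\ge z\mid\theta''\}$ satisfies
\begin{equation}\label{tail}
H(z+y)\le e^{-y}H(z),\qquad z\ge1,\ y\ge0 .
\end{equation}
In particular, $\theta''\ge-2$. Let $z^*$ solve $G_{n_s}(z^*,\theta')=\al$. Then
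$-e^{ct_s}\le z^*\le-e^{ct_s}/n_s$, and hence $\theta'<z^*<\theta''$ for large $c$. Take the
indifference zone $(\theta',\theta'')$ and the levels $\al_1=\al$ and
\[
\beta_1=F_{n_s}(z^*,\theta'')\le n_sH(e^{ct_s}/n_s).
\]
Then $f_{n_s}=g_{n_s}=z^*$, so Chen's test stops by stage $s$.

Generate the data under $\theta'$ as $X_i=-e^{c\xi_i}$. Fix an outcome of the $\xi_i$ with
$M_{n_\ell}<t_\ell$ for some $\ell$. For $n\le n_\ell$ we have $M_n<t_s$. So, for large $c$,
(\ref{tail}) gives
\[
F_n(\varphi_n,\theta'')\ge H(ne^{cM_n})>n_sH(e^{ct_s}/n_s)\ge\beta_1 .
\]
Thus $\varphi_n>f_n$, and $\Hy_0$ is not accepted at any stage up to $\ell$. For large $c$ we
also have $\varphi_{n_\ell}\ge-e^{ct_s}>\theta'$, and
$G_{n_\ell}(\varphi_{n_\ell},\theta')<\al$ by (\ref{pmax}). Hence
$\varphi_{n_\ell}>\max\{f_{n_\ell},g_{n_\ell}\}$, and the test rejects $\Hy_0$ by stage $\ell$.
Fatou's lemma, as $c\to\infty$, gives $R(\al)\ge\Pr(A_1\cup\dots\cup A_s)$. \qed

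\begin{thebibliography}{99}
\small

\bibitem{AMR} P. Armitage, C. K. McPherson and B. C. Rowe, ``Repeated significance tests on
accumulating data,'' {\it J. Roy. Statist. Soc. A}, vol. 132, pp. 235--244, 1969.

\bibitem{Bartroff} J. Bartroff, ``Asymptotically optimal multistage tests of simple
hypotheses,'' {\it Ann. Statist.}, vol. 35, pp. 2075--2105, 2007.

\bibitem{Chen} X. Chen, ``A new framework of multistage hypothesis tests,'' arXiv preprint,
first submitted in September 2008.

\bibitem{Csiszar} I. Csisz\'ar, ``Sanov property, generalized $I$-projection and a conditional
limit theorem,'' {\it Ann. Probab.}, vol. 12, pp. 768--793, 1984.

\bibitem{DF} P. Diaconis and D. Freedman, ``Conditional limit theorems for exponential families
and finite versions of de Finetti's theorem,'' {\it J. Theoret. Probab.}, vol. 1,
pp. 381--410, 1988.

\bibitem{EPW} J. D. Esary, F. Proschan and D. W. Walkup, ``Association of random variables,
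with applications,'' {\it Ann. Math. Statist.}, vol. 38, pp. 1466--1474, 1967.

\bibitem{Garivier} A. Garivier, ``Informational confidence bounds for self-normalized averages
and applications,'' arXiv:1309.3376, 2013.

\bibitem{Han} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric
correlations,'' {\it Information and Control}, vol. 36, pp. 133--156, 1978.

\bibitem{Har} P. Harremo\"es, ``Some new maximal inequalities,'' {\it Statist. Probab. Lett.},
vol. 78, pp. 2776--2780, 2008.

\bibitem{Howard} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon, ``Time-uniform,
nonparametric, nonasymptotic confidence sequences,'' {\it Ann. Statist.}, vol. 49,
pp. 1055--1080, 2021.

\bibitem{KK} N. Keller and O. Klein, ``Biased halfspaces, noise sensitivity, and local Chernoff
inequalities,'' {\it Discrete Analysis}, 2019; arXiv:1710.07429.

\bibitem{KZ} A. K. Kuchibhotla and Q. Zheng, ``Near-optimal confidence sequences for bounded
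random variables,'' arXiv:2006.05022, 2020.

\bibitem{Lorden} G. Lorden, ``Asymptotic efficiency of three-stage hypothesis tests,''
{\it Ann. Statist.}, vol. 11, pp. 129--140, 1983.

\bibitem{Peres} Y. Peres, ``Noise stability of weighted majority,'' arXiv:math/0412377, 2004.

\bibitem{Pickands} J. Pickands III, ``Upcrossing probabilities for stationary Gaussian
processes,'' {\it Trans. Amer. Math. Soc.}, vol. 145, pp. 51--73, 1969.

\bibitem{Pocock} S. J. Pocock, ``Group sequential methods in the design and analysis of
clinical trials,'' {\it Biometrika}, vol. 64, pp. 191--199, 1977.

\bibitem{Siegmund} D. Siegmund, {\it Sequential Analysis: Tests and Confidence Intervals},
Springer, 1985.

\bibitem{Wald} A. Wald, {\it Sequential Analysis}, Wiley, 1947.

\bibitem{Woodroofe} M. Woodroofe, {\it Nonlinear Renewal Theory in Sequential Analysis}, SIAM,
1982.

\end{thebibliography}

\end{document}
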